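# EXACT SOC RELAXATIONS FOR THE TRUST-REGION SUBPROBLEM OVER A UNION OF POLYHEDRA WITH CONVEX HOLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a nonconvex quadratic function over the part of the unit ball covered by finitely many polyhedra. Each polyhedron has a standard semidefinite relaxation with second-order-cone (SOC) constraints, and each of these relaxations may have a gap. We ask when the smallest of their values is nevertheless the optimal value. We prove that this holds for every objective if the holes, that is, the connected components of the uncovered part of the ball, are convex. If the pieces satisfy the Slater condition and their normals do not span the whole space, convexity of the holes is also necessary, and when it fails no finite polyhedral subdivision is exact for all objectives. As a consequence, we determine which Boolean conditions on the signs of linear functions always give an exact relaxation. Finally, for a ball from which any number of pairwise disjoint open polyhedra are removed, we give an exact semidefinite formulation of polynomial size.

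**Key words.** trust-region subproblem, extended CDT problem, second-order cone, SDP relaxation, disjunctive programming

**AMS subject classifications.** 90C20, 90C22, 90C26

## 1. Introduction.

The subject of this paper is the problem

$$
\begin{array}{lll}
(QP_R)&\text{minimize}& q_0(d)=d^TQ_0d+2b_0^Td\\
&\text{subject to}& d\in R:=B\cap(P_1\cup\dots\cup P_s),
\end{array}\tag{1.1}
$$

where $B$ is the closed unit ball of $\mathbb R^n$, $Q_0$ is symmetric, and $P_1,\dots,P_s$ are closed convex polyhedra. We call the connected components of $B\setminus R$ the *holes* of $R$.

For $s=1$, the usual semidefinite programming (SDP) relaxation is strengthened by multiplying the linear constraints with one another and with the SOC form of the ball constraint. Sturm and Zhang [14] proved that the result is exact for one linear constraint. Burer and Anstreicher [5] proved exactness for two parallel constraints, and found a gap for two constraints that cross inside the ball. Burer and Yang [7] established exactness for any number of constraints that do not cross there. Two crossing constraints were studied further in [15, 18].

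Other exactness results allow certain sets to be removed from the feasible region. Yang, Anstreicher, and Burer [16] removed nonintersecting ellipsoids. Joyce and Yang [9] and Kojima, Kim, and Arima [10] treated more general nonintersecting quadratic constraints. In these results each removed set is given by a single quadratic inequality. Bienstock and Michalka [3] removed one polyhedron, for a convex objective, and Anstreicher and Burer [1] treated triangulated polytopes of dimension at most three. There are also enumerative algorithms for $s=1$, which take polynomial time if the number of constraints is fixed [8] or if polynomially many faces meet the ball [4].

A different phenomenon appears in the work of Yuan, Wang, Ai, and Shuai [19] on the extended Celis–Dennis–Tapia (CDT) problem. If the second constraint of that problem is a product of two linear functions, the feasible region consists of two opposite wedges of the ball. The relaxation of a wedge may have a gap. Nevertheless, by Theorem 4.3 of [19], the smaller of the two relaxation values is always the optimal value. This suggests a question that does not seem to have been raised: *which unions of polyhedra are relaxed exactly, even though their pieces are not?*

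We shall show that the answer lies in the holes. First, the piecewise relaxation is exact whenever every hole that meets the unit sphere is convex (Theorem 4.1). This contains the theorem of [7], where the holes are caps, and Theorem 4.3 of [19], where they are wedges. It puts no restriction on how many hyperplanes cross inside the ball. Second, we prove the converse when the pieces satisfy the Slater condition and their normals do not span $\mathbb R^n$ (Theorem 4.2). For such a region, either every polyhedral description is exact or none is. Third, if $R$ is obtained by deleting pairwise disjoint open polyhedra, given by $k$ inequalities in total, then one SDP with at most $k(k-1)/2$ blocks of order $n+1$ is exact for all objectives (Theorem 5.1).

Section 2 collects the tools. Section 3 relates the relaxation of one polyhedron to the connected components of a sublevel set of the objective. Section 4 treats unions of polyhedra and Boolean sign conditions. Section 5 gives the formulation of polynomial size.

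We write $A\bullet X=\operatorname{tr}(AX)$, and $v(*)$ for the optimal value of a problem, which is $+\infty$ if the problem is infeasible. The dual of a cone $C$ is $C^*=\{a\mid a^Tx\ge0\ \text{for all }x\in C\}$. "The sphere" always means $\partial B$.

## 2. Preliminary results.

Index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$, and put

$$
x(d)=\begin{bmatrix}1\\ d\end{bmatrix},\qquad
M_0=\begin{bmatrix}0&b_0^T\\ b_0&Q_0\end{bmatrix},\qquad
M_1=\begin{bmatrix}-1&0^T\\ 0&I\end{bmatrix}.
$$

Let $K=\{t\,x(d)\mid t\ge0,\ d\in B\}$ be the second-order cone. Then $K^*=K$, and $x^TM_1x\le0$ if and only if $x\in K\cup(-K)$.

We identify $a\in\mathbb R^{n+1}$ with the affine function $a(d)=a^Tx(d)$. For $A\subseteq\mathbb R^{n+1}$ define

$$
\begin{aligned}
P(A)&=\{d\mid a(d)\ge0\ \text{ for all }a\in A\},\\
W(A)&=\{X\succeq0\mid M_1\bullet X\le0,\ \ Xa\in K,\ \ a^TXb\ge0\ \text{ for all }a,b\in A\}.
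\end{aligned}
$$

For finite $A$, the SOC relaxation of minimizing $q_0$ over $B\cap P(A)$ is

$$
(SOCP(A))\qquad \text{minimize } M_0\bullet X\quad\text{subject to } X\in W(A),\ X_{00}=1 .
$$

**Definition 2.1.** *Finite sets $A_1,\dots,A_s$ with $R=B\cap\bigcup_jP(A_j)$ form a* description *of $R$. The description is* exact *if*

$$
v(QP_R)=\min_j v(SOCP(A_j))\quad\text{for every objective } q_0. \tag{2.1}
$$

The inequality "$\ge$" in (2.1) always holds, because $x(d)x(d)^T\in W(A)$ for $d\in B\cap P(A)$.

**Lemma 2.2** (Sturm and Zhang [14]).

(i) *If $X\succeq0$, $G$ is symmetric, and $G\bullet X\le0$, then $X=\sum_i x_ix_i^T$ with $x_i^TGx_i\le0$ for all $i$.*

(ii) *If $a$ is positive at some point of $B$ and $X\in W(\{a\})$, then $X=\sum_i x_ix_i^T$ with $x_i\in K$ and $a^Tx_i\ge0$ for all $i$.*

We use two further standard facts. The first is the S-lemma [12]: if a quadratic form $g$ takes a negative value, and a form $f$ is nonnegative wherever $g\le0$, then $f+yg\ge0$ for some $y\ge0$. The second is that $(C_1\cap C_2)^*=C_1^*+C_2^*$ for convex cones with a common interior point [13, Corollary 16.4.2].

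**Lemma 2.3.** *Let $X\in W(A)$, and put $A^+=\operatorname{cone}(A)+K$. Then*

(i) *$X=\sum_ix_ix_i^T$ with all $x_i\in K$, so that $X_{00}>0$ unless $X=0$;*

(ii) *$X\in W(A^+)$;*

(iii) *if $X_{00}=1$, the first column of $X$ is $x(\bar d)$ for some $\bar d\in B\cap P(A)$.*

*Proof.* Part (i) is Lemma 2.2(i) with $G=M_1$. It gives $Xk=\sum_i(k^Tx_i)x_i\in K$ for $k\in K$. Hence $Xa\in K$ for every $a\in A\cup K$, and then $k^TXa\ge0$ for every $k\in K$. Part (ii) follows by bilinearity. For (iii), the first unit vector $e_0$ lies in $K$, so $Xe_0\in K$ and $a^TXe_0\ge0$ for $a\in A$. ∎

## 3. Sublevel sets and the relaxation of one polyhedron.

Throughout this section $q(d)=x(d)^TMx(d)$ is a quadratic function, with $M$ symmetric, and

$$
N=\{d\in B\mid q(d)<0\}.
$$

The components of $N$ are open relative to $B$. Our first lemma also follows from Martínez's analysis of local minimizers on a ball [11]. We give a direct proof.

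**Lemma 3.1.** *The set $N$ has at most two connected components.*

*Proof.* Suppose that three points lie in different components. They are not collinear, since $N$ meets a line in at most two intervals. So they span a plane, which meets $B$ in a disc.

The function $q$ is not convex on this plane, and hence it is concave along some direction in the plane. From each of the three points we can move parallel to that direction, without increasing $q$, until we reach the boundary circle. Thus $N$ has at least three components on the circle, and $q$ has at least three local minima and three local maxima there. But the derivative of $q$ along the circle is a nonzero trigonometric polynomial of degree at most two, which has at most four zeros. ∎

Call $q$ *regular* if $(M+yM_1)z\ne0$ for all $y\in\mathbb R$ and all $z\neq0$ with $z^TM_1z=0$. If $q+\varepsilon$ is not regular, then $-\varepsilon$ is a critical value of $q$ on the sphere. By Sard's theorem, $q+\varepsilon$ is regular for almost every $\varepsilon$.

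The next lemma uses the method of Yıldıran [17] and of Burer and Kılınç-Karzan [6], in which a convex hull is obtained from a singular member of a matrix pencil. What we need is that a single member gives the hulls of both components separately.

**Lemma 3.2.** *Suppose that $q$ is regular and that $N$ has two components $N_1,N_2$. Then there are $y\ge0$ and an open convex cone $C$ such that*

$$
\{x\mid x^T(M+yM_1)x<0\}=C\cup(-C), \tag{3.1}
$$

$$
\operatorname{conv}N_1=\{d\in B\mid x(d)\in C\},\qquad \operatorname{conv}N_2=\{d\in B\mid x(d)\in -C\}. \tag{3.2}
$$

*Proof.* The set of $y\ge0$ for which $M+yM_1$ has at most one negative eigenvalue is closed, and it contains all large $y$. Let $y$ be its least element, and put $L=M+yM_1$.

We work with the cone $\tilde N=\{x\in K\mid x^TMx<0\}$ over $N$. Since $x^TLx\le x^TMx$ on $K$, the matrix $L$ has exactly one negative eigenvalue. Hence (3.1) holds for an open convex cone $C$ disjoint from $-C$. With $G_\pm=K\cap(\pm C)$ we have $\tilde N\subseteq G_+\cup G_-$.

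*Case 1.* $y=0$. Then $\tilde N=G_+\cup G_-$. The convex sets $G_\pm$ are therefore its two components, and (3.2) holds after replacing $C$ by $-C$ if necessary.

*Case 2.* $y>0$. The matrix $L$ is positive semidefinite on an $n$-dimensional subspace containing $\ker L$. If $z^TM_1z<0$ for all nonzero $z\in\ker L$, then $L-\varepsilon M_1$ is positive definite on that subspace for small $\varepsilon>0$, contrary to the choice of $y$. Together with regularity, this gives a vector $z$ with

$$
Lz=0,\qquad z^TM_1z=1 .
$$

Let $Z=\{u\mid z^TM_1u=0\}$. Every $x$ is uniquely $u+tz$ with $u\in Z$, and

$$
x^TM_1x=u^TM_1u+t^2,\qquad x^TLx=u^TLu,\qquad x^TMx=u^TMu-yt^2. \tag{3.3}
$$

The first identity shows that $Z$ meets $\operatorname{int}K$. For $u\in Z\cap K$ put $\rho(u)=\sqrt{-u^TM_1u}$. The first two identities give

$$
G_\pm=\{u+tz\mid u\in Z\cap G_\pm,\ |t|\le\rho(u)\}.
$$

At the endpoints $t=\pm\rho(u)$ we have $x^TM_1x=0$, and so $x^TMx=x^TLx<0$. Therefore

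$$
G_\pm=\operatorname{conv}(\tilde N\cap G_\pm).
$$

If $G_+$ and $G_-$ are both nonempty, the sets $\tilde N\cap G_\pm$ are the two components of $\tilde N$, and (3.2) follows as in Case 1.

Suppose instead that $G_-=\emptyset$, say. The two sets

$$
\{u+\rho(u)z\mid u\in Z\cap G_+\},\qquad \{u-\rho(u)z\mid u\in Z\cap G_+\}
$$

are connected subsets of $\tilde N$. By (3.3), each point of $\tilde N$ is joined to one of them within $\tilde N$ by increasing $|t|$. If $\tilde N$ contained a point $u\in Z$, the whole segment $\{u+tz\mid |t|\le\rho(u)\}$ would lie in $\tilde N$, and $\tilde N$ would be connected. Hence $u^TMu\ge0$ on $Z\cap K$.

By the S-lemma, $M+y'M_1$ is positive semidefinite on $Z$ for some $y'\ge0$. This matrix has at most one negative eigenvalue, so $y'\ge y$. But then every $u$ in the nonempty set $Z\cap G_+$ satisfies $u^T(M+y'M_1)u\le u^TLu<0$, a contradiction. ∎

We can now prove the result on which our exactness theorems rest. The polyhedron in it is arbitrary.

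**Theorem 3.3.** *Let $A$ be finite. If $M\bullet X<0$ for some $X\in W(A)$, then the convex hull of some connected component of $N$ meets $P(A)$.*

*Proof.* Scale $X$ so that $X_{00}=1$. Replacing $q$ by $q+\varepsilon$, with $\varepsilon>0$ small, keeps $M\bullet X<0$ and shrinks $N$. So we may assume that $q$ is regular. By Lemma 2.3, $N\ne\emptyset$, $X\in W(A^+)$, and the first column of $X$ gives a point $\bar d\in B\cap P(A)$.

Suppose that the conclusion fails. For each component $N_i$, separation gives a nonconstant affine function $a_i$ with $a_i\ge0$ on $P(A)$ and $a_i\le0$ on $N_i$. By Farkas' lemma, $a_i\in\operatorname{cone}(A\cup\{e_0\})\subseteq A^+$. We claim that

$$
-a_i\notin K. \tag{3.4}
$$

Otherwise $Xa_i\in K$ gives $a_i^TXa_i\le0$, and so $Xa_i=0$. All the vectors of Lemma 2.3(i) then lie in $K\cap a_i^\perp$, which is at most a ray. Thus $X=x(\bar d)x(\bar d)^T$ and $\bar d\in N\cap P(A)$, contrary to our supposition.

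By (3.4), $a_i$ is positive somewhere on $B$, so it has no local maximum of value zero on $B$. Since $N_i$ is open relative to $B$, it follows that $a_i<0$ on $N_i$. By Lemma 3.1 there are two cases.

*Case 1.* $N=N_1$. Then $q\ge0$ on $B\cap P(\{a_1\})$. Lemma 2.2(ii) gives $M\bullet X\ge0$, a contradiction.

*Case 2.* $N$ has two components. Take $y$ and $C$ from Lemma 3.2. By (3.2),

$$
-a_1\in(K\cap C)^*,\qquad -a_2\in(K\cap(-C))^*.
$$

Both open cones $\pm C$ meet $K$, and hence meet its interior. So we can write

$$
-a_1=k_1+\alpha,\qquad -a_2=k_2-\beta,\qquad k_1,k_2\in K,\quad \alpha,\beta\in C^*.
$$

By (3.4), $\alpha$ and $\beta$ are nonzero, so they are strictly positive on the open cone $C$. In view of (3.1),

$$
(\alpha^Tx)(\beta^Tx)\le0\quad\Longrightarrow\quad x^T(M+yM_1)x\ge0. \tag{3.5}
$$

On the other hand, $-\alpha=a_1+k_1$ and $\beta=a_2+k_2$ belong to $A^+$, so $\alpha^TX\beta\le0$. Lemma 2.2(i) with $G=\alpha\beta^T+\beta\alpha^T$ gives $X=\sum_lx_lx_l^T$, where every $x_l$ satisfies the left side of (3.5). Therefore

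$$
M\bullet X\ge-y\,M_1\bullet X\ge0,
$$

which is again a contradiction. ∎

## 4. Exact relaxation for unions of polyhedra.

Points of the ball whose objective value is below the optimum lie in the holes. Theorem 3.3 therefore turns a property of the holes into exactness.

**Theorem 4.1.** *If every hole of $R$ that meets the sphere is convex, then every description of $R$ is exact.*

*Proof.* If $R=\emptyset$, both sides of (2.1) are $+\infty$ by Lemma 2.3(iii). Otherwise put $q=q_0-v(QP_R)$, so that $N\cap R=\emptyset$. Suppose that $v(SOCP(A_j))<v(QP_R)$ for some $j$. By Theorem 3.3, the convex hull of some component $N'$ of $N$ meets $B\cap P(A_j)\subseteq R$.

If $N'$ meets the sphere, it lies in a convex hole. That hole contains $\operatorname{conv}N'$ and misses $R$, a contradiction.

If $N'$ does not meet the sphere, a minimizer of $q$ over the closure of $N'$ belongs to $N'$, and so it is an unconstrained local minimizer. Then $q$ is convex, and $\operatorname{conv}N'=N$ misses $R$. This is also a contradiction. ∎

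Next we prove the converse. Its assumption on the normals holds automatically when the description uses fewer than $n$ hyperplanes.

**Theorem 4.2.** *Let $R$ be as in* (1.1). *Suppose that each $B\cap P_j$ has interior points, and that some $\nu\ne0$ is orthogonal to the normals of all inequalities defining $P_1,\dots,P_s$. Then the following are equivalent:*

(i) *every hole of $R$ is convex;*

(ii) *every description of $R$ is exact;*

(iii) *some description of $R$ is exact.*

*The descriptions in* (ii) *and* (iii) *may use arbitrary normals.*

*Proof.* Theorem 4.1 gives (i) ⟹ (ii), and (ii) ⟹ (iii) is trivial. Suppose that a hole $U$ is not convex, and let $A_1,\dots,A_{s'}$ be any description of $R$. We show in three steps that it is not exact. Constant inequalities may be discarded from the definitions of the $P_j$.

*Step 1. Some planar section of $R$ has a corner.* There is a polygonal path $u_0,\dots,u_l$ in $U$ such that the segment $[u_0,u_l]$ meets some $P_j$. Contract the path slightly toward an interior point of $B\cap P_j$. The path then lies in $U\cap\operatorname{int}B$, and $[u_0,u_l]$ meets $\operatorname{int}P_j$.

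These properties survive small translations of the path. Choose the translation so that, in addition,

(a) $u_0$ lies on none of the hyperplanes defining $P_1,\dots,P_s$;

(b) whenever $u_0,u_i,u_{i+1}$ span a plane $\Pi_i$, this plane meets the interior of every $P_j$ that it meets.

Almost every translation has these properties. For (b), the exceptional translation vectors lie on the boundaries of the convex sets $P_j-\Pi_i$.

Let $i\ge1$ be the first index for which $[u_0,u_{i+1}]$ meets $R$. The segments $[u_0,u_i]$ and $[u_i,u_{i+1}]$ miss $R$, so the three points span a plane $\Pi$. Move a point $u$ from $u_i$ toward $u_{i+1}$ until $[u_0,u]$ first meets $R$. Let $r$ be a point of contact, and let $\Lambda$ be the line through $u_0$ and $u$. Then $r\in\operatorname{int}B$ lies strictly between $u_0$ and $u$. Near $r$, one open side of $\Lambda$ in $\Pi$ misses $R$.

Consider a polygon $P_j\cap\Pi$ containing $r$. It is two-dimensional by (b), and it lies on the other side of $\Lambda$. It meets $\Lambda$ only at $r$, since otherwise one of its constraints would vanish on $\Lambda$, contrary to (a). Near $r$, the set $R\cap\Pi$ is thus a finite union of sectors that lie on one side of $\Lambda$ and touch it only at $r$.

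Let $S$ be the convex hull of these sectors. Its angle is less than $\pi$. One of the sectors, say $S_0$, shares a bounding ray $r+\mathbb R_+e$ with $S$. We have

$$
S_0\subseteq R\cap\Pi\subseteq S\quad\text{in a neighborhood of } r. \tag{4.1}
$$

*Step 2. The corner can be moved close to the sphere.* Let $w$ be the point where the ray $r+\mathbb R_+\nu$ meets the sphere. Then $w^T\nu>0$. Let $\pi_\varepsilon$ be the projection along $\nu$ onto the hyperplane $w^Td=1-\varepsilon$. It preserves membership in each $P_j$, and its linear part does not depend on $\varepsilon$. It is injective on $\Pi$, because $\nu$ cannot be parallel to $\Pi$ when $S$ contains no line.

For small $\varepsilon>0$, the set $\Delta=B\cap\pi_\varepsilon(\Pi)$ is a disc of diameter at most $2\sqrt{2\varepsilon}$, with $\pi_\varepsilon(r)$ in its relative interior. So (4.1) gives

$$
\Delta\cap\pi_\varepsilon(S_0)\subseteq\Delta\cap R\subseteq\pi_\varepsilon(S).
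$$

Let $d^+$ and $d^-$ be the points where the rays $\pi_\varepsilon(r\pm\mathbb R_+e)$ meet the sphere. Then

(c) $d^-\notin R$, and $\Delta\cap R$ lies on one closed side of the chord $[d^-,d^+]$;

(d) an arc of the boundary circle of $\Delta$ starting at $d^+$ lies in $R$.

For every $\varepsilon$, the points $d^\pm$ lie on the circle where the fixed plane $H=r+\operatorname{span}\{e,\nu\}$ meets the sphere. Different values of $\varepsilon$ give different points $d^+$. An affine function that is not identically zero on $H$ has at most two zeros on this circle. Hence we can choose $\varepsilon$ so that

$$
a(d^+)=0\ \Longrightarrow\ a(d^-)=0\qquad\text{for all }a\in A_1\cup\dots\cup A_{s'}. \tag{4.2}
$$

*Step 3. Some relaxed solution does not come from $R$.* By (d), some $A$ among $A_1,\dots,A_{s'}$ is such that $P(A)$ contains points $p\ne d^+$ of the arc arbitrarily close to $d^+$. Then $d^+\in P(A)$. Fix such a point $p$ so close to $d^+$ that $a(p)>0$ for all $a\in A$ with $a(d^+)>0$. Put

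$$
X=x(p)x(p)^T+x(d^+)x(d^+)^T+\eta\,x(d^-)x(d^-)^T,\qquad\eta>0 .
$$

Then $X\succeq0$, $\operatorname{rank}X=3$, and $M_1\bullet X=0$.

We check that $X\in W(A)$ for small $\eta$. Let $a\in A$. If $a(d^+)=0$, then (4.2) gives $Xa=a(p)x(p)\in K$ and $a^TXb=a(p)b(p)\ge0$ for all $b\in A$. For the remaining $a,b\in A$, the strict conditions $Xa\in\operatorname{int}K$ and $a^TXb>0$ hold at $\eta=0$. They therefore hold for small $\eta>0$.

Suppose that $X=\sum_l t_l\,x(d_l)x(d_l)^T$ with $t_l>0$ and $d_l\in R$. Each $x(d_l)$ lies in the range of $X$, so $d_l\in\Delta$. Since $M_1\bullet X=0$, each $d_l$ lies on the sphere. By (c), there is an affine function $h$ that vanishes on the chord, is positive at $p$, and is nonnegative on $\Delta\cap R$. Then

$$
h(p)\,x(p)=Xh=\sum_l t_l\,h(d_l)\,x(d_l).
$$

The vector $x(p)$ spans an extreme ray of $K$, so for each $l$ either $d_l=p$ or $h(d_l)=0$. In the second case $d_l=d^+$, because $d^-\notin R$. This gives $\operatorname{rank}X\le2$, which is false.

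Thus $X/X_{00}$ is feasible for $(SOCP(A))$ and lies outside the compact set $\operatorname{conv}\{x(d)x(d)^T\mid d\in R\}$. A strictly separating linear functional gives an objective with $v(SOCP(A))<v(QP_R)$. ∎

*Note 4.1.* Let $n\ge3$, and let $R$ be the wedge cut out by two constraints whose hyperplanes cross in the open ball. Its hole is not convex. By Theorem 4.2, no finite polyhedral subdivision chosen independently of the objective removes the gap found in [5].

*Note 4.2.* The assumption on $\nu$ cannot be omitted. A triangle inside the open unit disc has a nonconvex hole, yet its relaxation is exact [1]. When the normals span $\mathbb R^n$, we claim only the sufficient condition of Theorem 4.1.

We now return to constraints on the signs of affine functions $a_1,\dots,a_k$. For $\sigma\in\{\pm1\}^k$ put $A_\sigma=\{\sigma_1a_1,\dots,\sigma_ka_k\}$. A nonempty set $F\subseteq\{\pm1\}^k$ of admissible sign patterns defines the region

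$$
R_F=B\cap\bigcup_{\sigma\in F}P(A_\sigma).
$$

Write $\sigma^i$ for $\sigma$ with its $i$th sign reversed. A *square* is a set $\{\sigma,\sigma^i,\sigma^j,\sigma^{ij}\}$ with $i\ne j$.

**Corollary 4.3.** *The description $(A_\sigma)_{\sigma\in F}$ is exact for all $n$ and all $a_1,\dots,a_k$ if and only if no square contains exactly one element of $F$.*

*Proof.* ⟸. Let $T$ be a connected component of the graph of the cube after $F$ has been deleted. If three vertices of a square lie in $T$, so does the fourth. Let $T_0$ be a maximal subcube contained in $T$. If $T_0\ne T$, then $\sigma^i\in T\setminus T_0$ for some $\sigma\in T_0$ and some $i$. Completing squares along the edges of $T_0$ gives $\tau^i\in T$ for all $\tau\in T_0$, contrary to maximality. Hence $T$ is a subcube, say $T=\{\sigma\mid\sigma_i=\tau_i\text{ for } i\in I\}$.

For a point $d$, the set $\Sigma(d)=\{\sigma\mid d\in P(A_\sigma)\}$ is a nonempty subcube. It misses $F$ if and only if it lies in one component $T$. Moreover, $\Sigma(d)\subseteq T$ means that $\tau_ia_i(d)>0$ for all $i\in I$. So $B\setminus R_F$ is a disjoint union of convex sets that are open relative to $B$. The holes are therefore convex, and Theorem 4.1 applies.

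⟹. Suppose that $\sigma$ is the only element of $F$ in $\{\sigma,\sigma^i,\sigma^j,\sigma^{ij}\}$. Take $n=k+1$ and $a_l(d)=d_l$ for $l=1,\dots,k$. For small $t>0$, the polygonal path through $(t\sigma^i,0)$, $(t\sigma^{ij},0)$, $(t\sigma^j,0)$ lies in $B\setminus R_F$. The midpoint of its two ends lies in $R_F$. So some hole is not convex, and by Theorem 4.2 the description is not exact. ∎

*Example 4.4.* Consider the problem

$$
\text{minimize } q_0(d)\quad\text{subject to }\ \|d\|\le1,\quad a_1(d)a_2(d)\cdots a_k(d)\ge0 .
$$

Here $F$ consists of the patterns with an even number of minus signs, and every square contains two of them. So the smallest of the $2^{k-1}$ relaxation values is always the optimal value. The case $k=2$ is Theorem 4.3 of [19].

For $a_l(d)=d_l$ and $2\le k<n$, Theorem 4.2 shows that none of the pieces is relaxed exactly on its own. Indeed, minimization over a single piece includes testing a $k\times k$ matrix for copositivity.

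## 5. A compact formulation for disjoint polyhedral obstacles.

In this section the holes are given instead of the pieces. Let $m\ge2$, let $A_1,\dots,A_m$ be finite nonempty sets with $k$ vectors in total, and put

$$
O_i=\{d\mid a(d)<0\text{ for all }a\in A_i\},\qquad R=B\setminus(O_1\cup\dots\cup O_m).
$$

Choosing one reversed inequality for each obstacle $O_i$ describes $R$ by $\prod_i|A_i|$ polyhedra. Lemma 3.1 lets us avoid this exponential number by treating the obstacles two at a time. For each pair we use the disjunctive construction of Balas [2]:

$$
\begin{array}{lll}
(SP_O)&\text{minimize}& M_0\bullet X\\
&\text{subject to}& X=\displaystyle\sum_{a\in A_i,\ b\in A_j}X_{ij}^{ab},\qquad 1\le i<j\le m,\\[3mm]
&& X_{ij}^{ab}\in W(\{a,b\}),\qquad a\in A_i,\ b\in A_j,\ i<j,\\
&& X_{00}=1 .
\end{array}
$$

There are at most $k(k-1)/2$ semidefinite blocks of order $n+1$. Each carries two SOC constraints and two linear inequalities.

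**Theorem 5.1.** *Suppose that $R\neq\emptyset$ and that the sets $B\cap O_1,\dots,B\cap O_m$ are pairwise disjoint. Then the matrices $X$ that are feasible for $(SP_O)$ form the set*

$$
\operatorname{conv}\{x(d)x(d)^T\mid d\in R\}. \tag{5.1}
$$

*In particular, $v(SP_O)=v(QP_R)$ for every objective.*

*Proof.* Let $d\in R$ and $X=x(d)x(d)^T$. For each pair $i<j$ there are $a\in A_i$ and $b\in A_j$ with $a(d)\ge0$ and $b(d)\ge0$. Set that block equal to $X$ and the other blocks of the pair equal to zero. Hence $X$ is feasible, and by convexity so is every matrix in (5.1).

Conversely, suppose that a feasible $X$ lies outside the compact set (5.1). Since $X_{00}=1$, separation gives a quadratic function $q(d)=x(d)^TMx(d)$ with $q\ge0$ on $R$ and $M\bullet X<0$. Its negative set $N$ is covered by the obstacles. These are open and are disjoint within $B$, so each component of $N$ lies in one obstacle. By Lemma 3.1, there are $i<j$ such that each component lies in $O_i$ or in $O_j$.

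Some block of this pair satisfies $M\bullet X_{ij}^{ab}<0$. By Theorem 3.3, the convex hull of a component of $N$ contains a point where $a\ge0$ and $b\ge0$. But this convex hull lies in $O_i$, where $a<0$, or in $O_j$, where $b<0$. This is a contradiction. ∎

*Note 5.1.* If every obstacle is a half-space, all blocks equal $X$, and $(SP_O)$ is the formulation of Burer and Yang [7]. Thus their theorem extends from disjoint caps to disjoint polyhedra, which may cross the sphere and whose closures may touch. A single obstacle is covered directly by Theorem 4.1, with one half-space as a piece for each of its inequalities.

*Example 5.2.* Let $n\ge2$ and $0\le\delta<1$. Require that the largest coordinate of $d\in B$ exceed the second largest by at most $\delta$. The obstacles are

$$
O_i=\{d\mid d_i>d_j+\delta\ \text{ for all }j\ne i\},\qquad i=1,\dots,n,
$$

and they are pairwise disjoint. All facets of $O_i$ pass through the point with $d_i=\delta$ and the other coordinates zero. So each obstacle has $2^{n-1}$ faces that meet the open ball. Theorem 5.1 nevertheless gives an exact formulation with $O(n^4)$ blocks.
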